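\documentclass[aps,pre,onecolumn,showkeys]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Least distortion of a finite-order controller for selective harmonic rejection with uncertain delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A static plant of known gain is driven by a force of period $T$, and its output is measured with an unknown constant delay between $0$ and $h$. Feedback has to remove selected harmonics and leave the others intact. A linear time-invariant controller with finitely many states cannot do this exactly. We determine its least possible distortion, up to a constant factor in the base of an exponential. Suppose that the first harmonic is selected, $0<h<T/2$ is fixed, and transients must decay at a sufficiently small rate $\sigma$, in units of the fundamental frequency. The least distortion with $2N+1$ states then lies between $[c(\sigma/N+\sigma^2)]^N$ and $[C(\sigma/N+\sigma^2)]^N$, where $c$ and $C$ depend only on $h$. The two-parameter controller of Novi\v{c}enko and Vaitekonis with the same order and decay rate has distortion at least $\sigma/(3N)$. We prove matching bounds for every finite set of selected harmonics when $h$ is below half the shortest selected period, uniformly as $h\to0$. Without delay, the distortion can fall faster than exponentially in the order. An arbitrarily short interval of uncertain delays makes this impossible.
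\end{abstract}

\keywords{Selective harmonic rejection, uncertain delay, controller order, performance limitations, rational approximation}

\maketitle

\section{Introduction}

In rotating machines and scanning instruments, one part of a periodic signal may be a disturbance while the rest carries the information. In rotational scanning atomic force microscopy~\cite{Ulcinas}, for example, the tilt of the sample produces a large first harmonic, and the other harmonics describe its surface. Feedback should remove the tilt without altering the image.

By the internal model principle~\cite{Francis}, a linear time-invariant (LTI) controller needs a pole at each rejected frequency. Repetitive control~\cite{Hara} places poles at all harmonics, and its selective variants~\cite{Mattavelli} at some of them. For stable plants, resonators with a small gain suffice~\cite{Hamalainen,Rebarber}. To leave a harmonic unchanged, the controller needs a zero at that frequency, and a controller of finite order has only finitely many zeros.

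Novi\v{c}enko and Vaitekonis~\cite{NV} considered rejection of the first harmonic alone, with an uncertain measurement delay. Their controller has $N$ coupled oscillators and $2N+1$ states, and it preserves the other harmonics up to number $N$. They also derived the limit $N\to\infty$, which preserves all of them. Its fixed-step implementation became unstable in long simulations, whereas the truncated controller did not. This raises the question of how much accuracy a finite order must cost.

Several neighboring problems have been studied. Middleton and Miller~\cite{MM} bounded the delay that an LTI loop with unstable or imaginary poles can tolerate, and Refs.~\cite{Qi,Ringh} construct controllers with guaranteed delay margins. Trade-offs in repetitive control have been computed by convex optimization~\cite{Pipeleers}. Uniform rational approximation of a delay system typically converges only as a power of the order~\cite{Glover}. The closest mathematical problem is Zolotarev's: to make a rational function large on one set and small on another. Its convergence is exponential for separated continua~\cite{Gonchar} and can be faster on discrete sets~\cite{Beckermann}. That problem does not require a family of delayed feedback loops to be stable, and we show that this requirement changes the answer. We know of no earlier bound that relates order, distortion, decay rate and delay uncertainty.

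Our contributions are the following.
\begin{itemize}
\item We prove a lower bound on the distortion of every LTI controller of a given order. It uses stability at only three values of the delay.
\item For small decay rates and delays below half the shortest selected period, we construct controllers that attain the bound up to a constant factor in its base. For delays below the whole of that period, the construction loses at most one unit in the exponent.
\item Both results cover several selected harmonics, an extension proposed in Ref.~\cite{NV}.
\end{itemize}

Section~\ref{sec:problem} defines the problem and states the theorem. Section~\ref{sec:design} constructs the controller, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:limits} treats limiting cases, and Section~\ref{sec:conc} concludes. The two longer estimates are proved in the appendices.

\section{Problem formulation}\label{sec:problem}

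We use the static plant of Ref.~\cite{NV},
\begin{equation}
\gamma x(t)=f(t)+u(t),
\end{equation}
with $\gamma>0$ known. Time is scaled so that the force $f$ has period $T=2\pi$. The controller receives $x(t-\tau)$, where $\tau\in[0,h]$ is constant and unknown. The harmonics to be rejected form a nonempty finite set $S$ of positive integers. We put $r=|S|$ and $J=\max S$. The task of Ref.~\cite{NV} is $S=\{1\}$.

Write the transfer function of the controller as $-\gamma L(s)$. It has \emph{order at most $n$} if $L=A/B$, where $A$ and $B$ are coprime real polynomials and $\deg A\le\deg B\le n$. This includes every LTI controller with $n$ states. The transfer function from $f/\gamma$ to $x$ is $1-G_\tau$, where
\begin{equation}
G_\tau(s)=\frac{A(s)e^{-\tau s}}{\Delta_\tau(s)},\qquad
\Delta_\tau(s)=B(s)+A(s)e^{-\tau s}.
\end{equation}
For $\sigma>0$, we call the controller \emph{$(\sigma,h)$-admissible} if
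\begin{equation}
B(\pm ij)=0\quad(j\in S),\qquad
\Delta_\tau(s)\ne0\quad(\Re s>-\sigma,\ 0\le\tau\le h).
\end{equation}
The first condition gives $G_\tau(\pm ij)=1$, which is exact rejection. The second requires every characteristic root to have real part at most $-\sigma$. The \emph{distortion} is
\begin{equation}
\varepsilon(L)=\sup\{|G_\tau(ik)|:\ 0\le\tau\le h,\ k\in\mathbb Z,\ |k|\notin S\}.
\end{equation}
By Parseval's identity, it is the worst ratio of the root-mean-square steady-state error to the root-mean-square desired output. Let $\varepsilon_n(\sigma,h)$ be its infimum over all $(\sigma,h)$-admissible controllers of order at most $n$, with $\inf\emptyset=\infty$.

As a reference point, consider the controller of Ref.~\cite[Sec.~IV]{NV}, with parameters $\alpha$ and $\beta$. It gives
\begin{equation}
G_0=\frac{H_1}{1+\sum_{k=0}^N H_k},\qquad
H_0=\frac{\alpha}{s},\qquad H_k=\frac{2(\alpha s+\beta)}{s^2+k^2}\quad(k\ge1).
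\end{equation}
At zero delay its $2N+1$ closed-loop eigenvalues sum to $-(2N+1)\alpha$. If they all have real part at most $-\sigma$, then $\alpha\ge\sigma$. At $s=2iN$ we have $|H_1|\ge\alpha/N$, $|H_0|\le|H_1|/2$, and $|H_k|\le4|H_1|/3$ for $1\le k\le N$. Hence, for every such choice of $\alpha$ and $\beta$,
\begin{equation}\label{eq:old}
\varepsilon(L)\ge\frac{|H_1(2iN)|}{1+2N|H_1(2iN)|}\ge\frac{\sigma}{N(1+2\sigma)}.
\end{equation}

To describe the optimum, let $n\ge2r$ and $0\le h<T$, and define
\begin{equation}\label{eq:par}
m=\Big\lfloor\frac{n}{2r}\Big\rfloor,\qquad
\Lambda=1+\ln\frac Th,\qquad
R=\sigma\Big(1+\frac m\Lambda\Big),\qquad
E=\frac{R(1+R)^{2r-1}}{m^{2r}}.
\end{equation}
For $h=0$ we set $\Lambda=\infty$ and $R=\sigma$.

\begin{theorem}
Fix $S$, and let $n\ge2r$.
\begin{enumerate}
\item[(i)] There is $c>0$, depending only on $S$, such that for $0\le h<T$ and $0<\sigma\le1$,
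\[
\varepsilon_n(\sigma,h)\ge(cE)^m .
\]
\item[(ii)] Let $0<h_0<T/(2J)$. There are $C,\sigma_0>0$, depending only on $S$ and $h_0$, such that for $0\le h\le h_0$ and $0<\sigma\le\sigma_0$,
\[
\varepsilon_n(\sigma,h)\le(CE)^m .
\]
\item[(iii)] If $0<h_0<T/J$ and $m\ge2$, statement (ii) holds with the bound $C^mE^{m-1}$.
\end{enumerate}
The controllers in (ii) and (iii) can be chosen strictly proper, with $|G_\tau(i\xi)|\le C$ for all real $\xi$ and all $\tau\in[0,h]$.
\end{theorem}

The last assertion means that the amplification between the harmonics stays bounded as the order grows. The range in (iii) cannot be extended, by the argument of Ref.~\cite{MM}. A strictly proper $L$ with a pole at $iJ$ has $|L(i\xi)|=1$ for some $\xi>J$, and some delay $\tau<2\pi/\xi$ then puts a characteristic root at $i\xi$.

From now on, $c$ and $C$ denote positive constants that may change between occurrences. They depend only on $S$, and in Section~\ref{sec:long} also on $h_0$. We always have $\sigma\le1$ and $\Lambda\ge1$, so that
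\begin{equation}\label{eq:range}
\sigma\le R\le2m\sigma\le n,\qquad E\le C .
\end{equation}

\section{Design of the controller}\label{sec:design}

\subsection{A filter for the selected harmonics}

As in Ref.~\cite{NV}, we place exact zeros at the low harmonics that must be preserved. The improvement comes from the poles, which we take from a power of a single polynomial.

Let $m\ge1$ be an integer and let $0<\rho\le m/(25r)$. Put
\begin{equation}
Y(\xi)=\prod_{j\in S}(\xi^2-j^2),\qquad
w(\xi)=\Big(1+\frac{25\xi^2}{m^2}\Big)^r,\qquad
D=4r\rho\,(2r\rho+2J)^{2r-1}.
\end{equation}
Spectral factorization gives a real polynomial $Q$ of degree $2r$, with all roots in the left half-plane, such that
\begin{equation}\label{eq:Q}
Q(i\xi)Q(-i\xi)=w(\xi)^2+Y(\xi)^2/D^2 .
\end{equation}
Set $Z=1$ if $m\le2J$, and otherwise
\begin{equation}
Z(s)=s\prod_{1\le k<m,\ k\notin S}\Big(1+\frac{s^2}{k^2}\Big).
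\end{equation}
Let $V$ be the real polynomial of degree less than $2r$ that interpolates $Q^m/Z$ at the points $\pm ij$, $j\in S$. The filter is
\begin{equation}\label{eq:F}
F(s)=\frac{V(s)Z(s)}{Q(s)^m}.
\end{equation}
The term $Y^2/D^2$ in Eq.~\eqref{eq:Q} provides the attenuation. The term $w^2$ compensates for the growth of $Z$ between its zeros.

\begin{lemma}\label{lem:filter}
The filter $F$ is strictly proper and has order at most $2rm$. Its poles lie in $\Re s\le-\rho$, and $F(\pm ij)=1$ for $j\in S$. There is $M\ge1$, depending only on $S$, such that
\begin{align}
(1+|s|)\,|F(s)|&\le Me^{8rm\nu/\rho} &&(\Re s\ge-\nu,\ 0\le\nu\le\rho/2),\label{eq:growth}\\
|F(ik)|&\le\Big[\frac{C\rho(1+\rho)^{2r-1}}{m^{2r}}\Big]^m &&(k\in\mathbb Z,\ |k|\notin S).\label{eq:small}
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:filter}.

\subsection{The case of a short delay interval}\label{sec:short}

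Take $m$ from Eq.~\eqref{eq:par} and $\rho=16rR$. By Eq.~\eqref{eq:range}, the condition $\rho\le m/(25r)$ holds when $\sigma\le1/(800r^2)$. We use the standard internal model control form~\cite{Morari},
\begin{equation}
L=\frac{F}{1-F}.
\end{equation}
This controller is strictly proper, has order at most $n$, and has poles at the selected frequencies. Moreover $G_0=F$, the polynomial $\Delta_0$ is the reduced denominator of $F$, and
\begin{equation}
\frac{\Delta_\tau}{\Delta_0}=1-F(1-e^{-\tau s}),\qquad
G_\tau=\frac{Fe^{-\tau s}}{1-F(1-e^{-\tau s})}.
\end{equation}

Let $h>0$. We have $\sigma\le\rho/2$ and $8rm\sigma/\rho\le\Lambda/2$. For $\Re s\ge-\sigma$ and $\tau\le h$, we also have $|1-e^{-\tau s}|\le he^h|s|$. Equation~\eqref{eq:growth} therefore gives
\begin{equation}
|F(s)(1-e^{-\tau s})|\le Mhe^he^{\Lambda/2}=Me^h\sqrt{eTh}.
\end{equation}
This is at most $1/2$ when $h\le h_1$, where $h_1>0$ depends only on $S$. For $h=0$ the left side vanishes.

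Thus, for $0\le h\le h_1$, the controller is admissible and $|G_\tau|\le2|F|\le2M$ on the imaginary axis. Equation~\eqref{eq:small} gives $\varepsilon(L)\le(CE)^m$. Since $E\le C$, this proves both (ii) and (iii) in this range.

\subsection{The case of a long delay interval}\label{sec:long}

Now let $h_1<h\le h_0$. Then $\Lambda\le C$, and so $m\sigma\le CR$. We put the filter in series with low-gain resonators, as in Refs.~\cite{Hamalainen,Rebarber}. The point to check is that the permitted gain does not shrink as $m$ grows.

Put $\theta_0=Jh_0/2$. We need a strictly proper real function $\Phi=a/b$, with a pole at $0$ and $\deg b=d$, such that
\begin{equation}\label{eq:local}
b(z)+e^{i\theta}a(z)\ne0\qquad(\Re z\ge-1,\ |\theta|\le\theta_0).
\end{equation}
It suffices to have all the roots in $\Re z<0$. By compactness, replacing $z$ by $z/\kappa$ with a large $\kappa$ then gives Eq.~\eqref{eq:local}.

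In case (ii), $\theta_0<\pi/2$ and we take $\Phi=1/z$, with $d=1$. In case (iii), $\theta_0<\pi$ and we take $d=2$ and
\begin{equation}
\Phi(z)=\frac{z+\mu}{z(1+\mu z)},\qquad 0<\mu<1,\quad 2\arctan\mu<\pi-\theta_0 .
\end{equation}
At $\theta=0$ the polynomial in Eq.~\eqref{eq:local} is $\mu z^2+2z+\mu$, which is stable. An imaginary root requires $|a|=|b|$, and hence $z=\pm i$. Since $\Phi(\pm i)=e^{\mp2i\arctan\mu}$, no root reaches the imaginary axis for $|\theta|\le\theta_0$.

Let $\eta>0$ be a small constant, to be fixed below. Let $F$ be the filter~\eqref{eq:F} with $m'=m-d$ in place of $m$, and with $\rho=m'\sigma/\eta$. This is allowed when $\sigma\le\eta/(25r)$. If $m'=0$, put $F=1$. The controller is
\begin{equation}\label{eq:long}
L(s)=F(s)\sum_{j\in S\cup(-S)}e^{ijh_0/2}\,\Phi\Big(\frac{s-ij}{\sigma}\Big).
\end{equation}
It is real and strictly proper, and its order is at most $2rm'+2rd\le n$. It has poles at the selected frequencies. Equation~\eqref{eq:growth} gives
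\begin{equation}\label{eq:M1}
|F(s)|\le M_1:=Me^{4r}\qquad(\Re s\ge-\sigma/(2\eta)).
\end{equation}

Choose $K\ge1$ so that $|\Phi(z)|\le1/(8rM_1)$ for $|z|\ge K$. Require $\eta\le1/(2K)$, $K\sigma\le1/2$ and $e^{\sigma h_0}\le2$. Let $\Re s\ge-\sigma$ and $0\le\tau\le h_0$. Outside the discs $|s-ij|\le K\sigma$ we then have $|Le^{-\tau s}|\le1/2$.

Inside one of these discs, write $s=ij+\sigma z$. Schwarz's lemma and Eq.~\eqref{eq:M1} give $|F(s)-1|\le2K(M_1+1)\eta$. The terms of Eq.~\eqref{eq:long} that belong to the other discs are $O(\sigma)$. Consequently,
\begin{equation}
b(z)\,[1+L(s)e^{-\tau s}]=b(z)+e^{ij(h_0/2-\tau)}a(z)+O(\eta+\sigma),
\end{equation}
with a constant independent of $m$. By Eq.~\eqref{eq:local}, the main term is bounded away from zero for $|z|\le K$, $\Re z\ge-1$ and $\tau\in[0,h_0]$. Fix $\eta$ small, and then $\sigma_0$ small. Since $b$ is bounded on $|z|\le K$, we obtain $|1+Le^{-\tau s}|\ge c$ throughout $\Re s\ge-\sigma$. As $A$ and $B$ are coprime, $\Delta_\tau$ has the same zeros as $1+Le^{-\tau s}$. The controller is therefore admissible, and $|G_\tau|\le C$.

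A preserved frequency $ik$ lies outside the discs, and the sum in Eq.~\eqref{eq:long} is $O(\sigma)$ there. If $m'\ge1$, then $m'\ge m/3$ and $\rho\le CR$. Equation~\eqref{eq:small} now yields
\begin{equation}
|G_\tau(ik)|\le2|L(ik)|\le C\sigma(CE)^{m-d}\le C^mE^{m-d+1}.
\end{equation}
The last step uses $\sigma\le R\le m^{2r}E$, and the same bound holds for $m'=0$. This completes the proof of (ii) and (iii).

\section{Lower bound for an arbitrary controller}\label{sec:lower}

Let $L$ be $(\sigma,h)$-admissible, with order at most $n$ and finite distortion $\varepsilon$. We estimate $G_0$ from above and from below near one selected frequency.

\begin{lemma}\label{lem:interp}
There is $j\in S$ such that $|G_0(s)|\le\varepsilon\,(C/E)^m$ whenever
\begin{equation}\label{eq:region}
\Re s+\sigma\ge R/2,\qquad |s-ij|\le3R/2 .
\end{equation}
\end{lemma}

\begin{proof}
The real polynomial $\Delta_0$ has at most $n<2r(m+1)$ roots, counted with multiplicity, and all lie in $\Re p\le-\sigma$. The $2r$ strips $|\Im p\mp j|<1/2$ are disjoint. By conjugate symmetry, some $j\in S$ has at most $m$ roots in the strip $|\Im p-j|<1/2$.

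Let $s$ satisfy Eq.~\eqref{eq:region}. Every root has $|s-p|\ge R/2$. A root outside the chosen strip also has $|s-p|\ge(1-3R)/2$. Averaging these two bounds with weights $4/5$ and $1/5$ gives $|s-p|\ge(1+R)/10$ for such a root.

We interpolate $A$ at the preserved frequencies $s_k=i(J+1+k)$, $0\le k\le n$. If $\ell_k$ are the Lagrange polynomials, then
\begin{equation}\label{eq:lagrange}
G_0(s)=\sum_{k=0}^nG_0(s_k)\,\ell_k(s)\prod_p\frac{s_k-p}{s-p}.
\end{equation}
Since $R\le n$, we have $|s-s_k|\le\lambda n$ with $\lambda=J+3$. Hence
\[
\sum_{k=0}^n|\ell_k(s)|\le\sum_{k=0}^n\frac{(\lambda n)^n}{k!\,(n-k)!}\le(2e\lambda)^n .
\]
Each factor of the product in Eq.~\eqref{eq:lagrange} has modulus at most $1+\lambda n/|s-p|$. This is at most $12\lambda n/R$ for a root in the strip, and at most $12\lambda n/(1+R)$ otherwise. The first bound exceeds the second, and both exceed $1$. Therefore
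\[
|G_0(s)|\le\varepsilon\,\frac{(Cn)^n}{R^m(1+R)^{n-m}} .
\]
Finally, $2rm\le n<2rm+2r$ implies $(Cn)^n\le C^mm^{2rm}$ and $n-m\ge(2r-1)m$.
\end{proof}

The delay uncertainty enters only through the next estimate, which is proved in Appendix~\ref{app:three}.

\begin{lemma}\label{lem:three}
Let $0<h<T$ and $R\ge2\sigma$. For every $j\in S$,
\begin{equation}
\max_{|s-ij-R|\le R/2}|G_0(s)|\ge e^{-C\Lambda R/\sigma}.
\end{equation}
\end{lemma}

We can now prove (i). Take $j$ from Lemma~\ref{lem:interp}. If $m\le\Lambda$, which includes $h=0$, then $R\le2\sigma$ and the point $s=ij$ satisfies Eq.~\eqref{eq:region}. Since $G_0(ij)=1$, we get $\varepsilon\ge(cE)^m$.

If $m>\Lambda$, then $R\ge2\sigma$ and $\Lambda R/\sigma=\Lambda+m\le2m$. The disc in Lemma~\ref{lem:three} lies in the region~\eqref{eq:region}. The two lemmas give $e^{-Cm}\le\varepsilon(C/E)^m$, which again is the claimed bound.

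\section{Limiting cases}\label{sec:limits}

Throughout this section, $\sigma\le\sigma_0$.

\emph{The first harmonic.} Let $S=\{1\}$ and $n=2N+1$, and fix $0<h<T/2$. Then $m=N$, and $R$ is comparable to $N\sigma$. With constants depending only on $h$,
\begin{equation}
\Big[c\Big(\frac\sigma N+\sigma^2\Big)\Big]^N\le\varepsilon_{2N+1}(\sigma,h)\le\Big[C\Big(\frac\sigma N+\sigma^2\Big)\Big]^N .
\end{equation}
For $N\le1/\sigma$, the optimum is thus the $N$th power of the bound~\eqref{eq:old}, up to a constant in the base. For larger $N$ the base levels off at order $\sigma^2$.

\emph{Large order.} Fix $\sigma$ and $0<h\le h_0<T/J$. As $n\to\infty$, we have $E\to(\sigma/\Lambda)^{2r}$ and $m/n\to1/(2r)$. Parts (i) and (iii) give
\begin{equation}\label{eq:rate}
\frac{c\,\sigma}{1+\ln(T/h)}\le\liminf_{n\to\infty}\varepsilon_n^{1/n}\le\limsup_{n\to\infty}\varepsilon_n^{1/n}\le\frac{C\sigma}{1+\ln(T/h)},
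\end{equation}
with constants depending only on $S$ and $h_0$. Reduce $\sigma_0$ so that $C\sigma_0<1$. The least order needed for a sufficiently small distortion $\varepsilon$ is then
\begin{equation}
n=\frac{\ln(1/\varepsilon)}{\ln(\Lambda/\sigma)+O(1)} .
\end{equation}
By Eq.~\eqref{eq:old}, the two-parameter controller needs at least $2\sigma/(3\varepsilon)$ states.

For $h=0$ we have $R=\sigma$, and the theorem gives $\ln\varepsilon_n=-n\ln n+O(n)$ at fixed $\sigma$. The exponential lower bound in Eq.~\eqref{eq:rate} is therefore due to the interval of delays, however short that interval is.

\emph{Slow decay.} Fix $n$ and $h<T/(2J)$. As $\sigma\to0$, the least distortion is comparable to $\sigma^{\lfloor n/(2r)\rfloor}$. In this regime the selected harmonics must share the available states. At large order, by contrast, the set $S$ affects only the constants in Eq.~\eqref{eq:rate}.

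\section{Conclusions}\label{sec:conc}

For small decay rates and delays below half the shortest selected period, the least distortion of an LTI controller lies between $(cE)^m$ and $(CE)^m$, with $E$ and $m$ given by Eq.~\eqref{eq:par}. A number of states logarithmic in $1/\varepsilon$ suffices for distortion $\varepsilon$, and it is also necessary once the delay is uncertain.

We have not optimized the constants $c$, $C$ and $\sigma_0$, and we claim no numerical improvement at the particular tuning simulated in Ref.~\cite{NV}. For $T/(2J)\le h<T/J$, our bounds differ by one factor of $E$. Since $E\ge\sigma/m^{2r}$, this factor is absorbed in $C^m$ when $m\ge\ln(1/\sigma)$. The remaining low-order case, and the exact exponential rate in Eq.~\eqref{eq:rate}, are left open.

\appendix

\section{Estimates for the filter}\label{app:filter}

Here we prove Lemma~\ref{lem:filter}. The degree of $VZ$ is at most $2r-1$ if $m\le2J$, and at most $2m-2$ otherwise. Thus $F$ is strictly proper. The values $F(\pm ij)=1$ follow from the definition of $V$.

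\emph{Location of the poles.} A root $s=i\xi$ of $Q$ satisfies $Y(\xi)=\pm iDw(\xi)$. Suppose that $|\Im\xi|<\rho$. Each of the $2r$ factors $1\pm5i\xi/m$ of $w$ differs from its value at $\Re\xi$ by a relative amount at most $5\rho/m\le1/(5r)$. Hence
\[
\Big|\frac{w(\xi)}{w(\Re\xi)}-1\Big|\le e^{2/5}-1<\frac12 .
\]
Since $w(\Re\xi)\ge1$, we have $|w(\xi)|\ge1/2$ and $|\arg w(\xi)|\le\pi/6$. It follows that $|Y(\xi)|\ge D/2$, and that $\arg Y(\xi)$ is at distance at least $\pi/3$ from $\pi\mathbb Z$.

One of the $2r$ factors $\xi\mp j$ of $Y$ therefore has argument at distance at least $\pi/(6r)$ from $\pi\mathbb Z$. Its modulus is at most $|\Im\xi|/\sin(\pi/(6r))<2r\rho$. Every other factor has modulus less than $2r\rho+2J$. This gives $|Y(\xi)|<D/2$, a contradiction. All roots of $Q$ thus lie in $\Re s\le-\rho$.

\emph{Size of the numerator.} We claim that for real $\xi$,
\begin{equation}\label{eq:Z}
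(1+|\xi|)^{2r}|Z(i\xi)|\le Cw(\xi)^m .
\end{equation}
If $m\le2J$, then $Z=1$ and $w^m\ge w\ge c(1+|\xi|)^{2r}$. Now let $m>2J$, so that $m\ge3$. For $|\xi|\le2J$, the left side is bounded because $\prod_{k\ge1}(1+4J^2/k^2)$ converges. For $|\xi|\ge2J$, it is at most $CW(\xi)$, where
\[
W(\xi)=|\xi|\prod_{k=1}^{m-1}\Big|1-\frac{\xi^2}{k^2}\Big| .
\]
If $|\xi|\le m/2$, Euler's product for the sine gives
\[
W(\xi)=\frac{|\sin\pi\xi|}{\pi}\prod_{k\ge m}\Big(1-\frac{\xi^2}{k^2}\Big)^{-1}
\le e^{2\xi^2/m}\le\Big(1+\frac{25\xi^2}{m^2}\Big)^m .
\]
Here we used $\sum_{k\ge m}k^{-2}\le3/(2m)$, together with $-\ln(1-v)\le4v/3$ and $e^{2v}\le1+25v$ for $0\le v\le1/4$.

If $|\xi|\ge m/2$, then $|\xi|\le2\xi^2/m$ and $|k^2-\xi^2|\le3\xi^2$ for $k<m$. Since $(m-1)!\ge(m/e)^{m-1}$ and $3e^2<25$,
\[
W(\xi)\le2m(3e^2)^{m-1}\Big(\frac{\xi^2}{m^2}\Big)^m\le C\Big(\frac{25\xi^2}{m^2}\Big)^m .
\]
This proves Eq.~\eqref{eq:Z}.

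For $j\in S$ we have $|Q(ij)|^m=w(j)^m\le e^{25rJ^2}$. Also $|Z(ij)|\ge c$, because $\prod_{k\ge1,\,k\notin S}(1-j^2/k^2)$ converges absolutely and has no zero factor. The coefficients of $V$ are therefore bounded independently of $m$ and $\rho$. With Eqs.~\eqref{eq:Q} and~\eqref{eq:Z}, we obtain
\begin{equation}\label{eq:axis}
(1+|\xi|)\,|F(i\xi)|\le C\Big(\frac{w(\xi)}{|Q(i\xi)|}\Big)^m
\le C\min\Big\{1,\frac{Dw(\xi)}{|Y(\xi)|}\Big\}^m .
\end{equation}

\emph{The preserved harmonics.} Let $k\in\mathbb Z$ with $|k|\notin S$. If $m>2J$ and $|k|<m$, then $F(ik)=0$. If $m>2J$ and $|k|\ge m$, then $w(k)\le(26k^2/m^2)^r$ and $|Y(k)|\ge(3k^2/4)^r$. If $m\le2J$, then $w(k)/|Y(k)|\le C$ and $m$ is bounded. In the last two cases $w(k)/|Y(k)|\le C/m^{2r}$, and Eq.~\eqref{eq:axis} gives Eq.~\eqref{eq:small}.

\emph{Growth off the axis.} By Eq.~\eqref{eq:axis} and the maximum principle, $F$ and $sF$ are bounded by $C$ in the right half-plane. In the left half-plane, apply the maximum principle to $VZ/Q(-s)^m$ and $sVZ/Q(-s)^m$. This gives
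\[
(1+|s|)\,|F(s)|\le C\prod_{Q(p)=0}\Big|\frac{s+\bar p}{s-p}\Big|^m .
\]
For $-\nu\le\Re s\le0$ and $\Re p\le-\rho\le-2\nu$, each of the $2r$ ratios is at most $(\rho+\nu)/(\rho-\nu)\le e^{4\nu/\rho}$. This proves Eq.~\eqref{eq:growth}.

\section{The restriction imposed by three delays}\label{app:three}

Here we prove Lemma~\ref{lem:three}. The link between stabilizing three plants and analytic functions that omit two values is known from simultaneous stabilization~\cite{Blondel}. We use it to compare the given controller with the zero controller.

Let $\mathbb D$ be the open unit disc. We use the classical holomorphic covering map $\varpi:\mathbb D\to\mathbb C\setminus\{0,1\}$~\cite{Ahlfors}. Every holomorphic map from a simply connected domain into $\mathbb C\setminus\{0,1\}$ lifts through $\varpi$ to a holomorphic map into $\mathbb D$. At one point the lift may be assigned any preimage of the given value, and it is then unique.

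\emph{Two functions that omit $0$ and $1$.} Put
\[
\tau=\frac{h}{TJ},\qquad q=e^{-\tau s},\qquad R_1=\min\{R,1\}.
\]
Then $2\tau\le h$, $J\tau<1$ and $\sigma\le R_1$. Let
\[
U=\{\Re s>0\}\cup\{|s-ij-R_1|<R_1+\sigma\}.
\]
This domain is star-shaped about $ij+R_1$, contains $ij$, and lies in $\Re s>-\sigma$. Its points on the imaginary axis satisfy $|s|<J+2\le3J<\pi/\tau$, so $q\ne-1$ on $U$.

The identity $\Delta_{2\tau}+q\Delta_0=(1+q)\Delta_\tau$ and admissibility show that both
\[
X=\frac{\Delta_{2\tau}}{(1+q)\Delta_\tau}\qquad\text{and}\qquad X_0=\frac1{1+q}
\]
are holomorphic on $U$ and omit $0$ and $1$. Since $B(ij)=0$,
\[
X_0(ij)=\tfrac12+\tfrac i2\tan(j\tau/2),\qquad X(ij)=\tfrac12-\tfrac i2\tan(j\tau/2).
\]
Fix a compact arc $\Gamma\subset\mathbb D$ that $\varpi$ maps onto the segment $\frac12+i[0,\frac12]$. Choose a lift $\psi_0$ of $X_0$ on $U$ with $\psi_0(ij)\in\Gamma$. The map $\varpi$ is Lipschitz on a fixed neighborhood of $\Gamma$. Every lift $\psi$ of $X$ therefore satisfies
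\begin{equation}\label{eq:apart}
|\psi(ij)-\psi_0(ij)|\ge c\min\{1,|X(ij)-X_0(ij)|\}\ge c\tau .
\end{equation}

\emph{A bounded comparison function.} Let $\mathcal D=\{|s-ij-R|\le R/2\}$ and $\delta=\max_{\mathcal D}|G_0|>0$. Since $\Lambda R/\sigma\ge2$, we may assume that $\delta<1/2$. Then $|L|=|G_0/(1-G_0)|\le2\delta<1$ on $\mathcal D$. Consider
\[
\chi(s,\ell)=\frac{1+\ell q^2}{(1+q)(1+\ell q)},\qquad
1-\chi(s,\ell)=\frac{q(1+\ell)}{(1+q)(1+\ell q)} .
\]
This function is holomorphic and omits $0$ and $1$ on $\{\Re s>0\}\times\mathbb D$. It has a lift $\Psi$ with $\Psi(s,0)=\psi_0(s)$. Schwarz's lemma in the variable $\ell$ gives $|\Psi(s,\ell)-\psi_0(s)|\le2|\ell|$.

On $\mathcal D$ we have $X(s)=\chi(s,L(s))$. Choose $\psi$ to be the lift of $X$ on $U$ that equals $\Psi(s,L(s))$ on $\mathcal D$. Then $\phi=(\psi-\psi_0)/2$ is holomorphic on $U$, and
\begin{equation}\label{eq:phi}
|\phi|<1\ \text{on }U,\qquad |\phi|\le2\delta\ \text{on }\mathcal D,\qquad |\phi(ij)|\ge c\tau ,
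\end{equation}
the last bound being Eq.~\eqref{eq:apart}.

\emph{Propagation to the selected frequency.} Write $z=s-ij$ and $g=\ln|(z+R)/(z-R)|$. In the right half-plane outside $\mathcal D$, the function $g$ is harmonic and lies between $0$ and $\ln5$. It vanishes on the imaginary axis. The maximum principle for subharmonic functions that are bounded above gives
\[
\ln|\phi(s)|\le\min\Big\{1,\frac{g(s)}{\ln5}\Big\}\ln(2\delta)\qquad(\Re s>0).
\]
On the disc $|z-R_1|\le R_1/2$ we have $\Re z\ge R_1/2$ and $|z-R|\le R$, so that
\[
g=\frac12\ln\Big(1+\frac{4R\,\Re z}{|z-R|^2}\Big)\ge\frac12\ln\Big(1+\frac{2R_1}{R}\Big)\ge\frac{R_1\ln3}{2R}.
\]
Since $\ln3/(2\ln5)>1/3$, it follows that $|\phi|\le(2\delta)^{R_1/(3R)}$ on this disc.

Now apply the three-circles theorem about $z=R_1$, with radii $R_1/2$, $R_1$ and $R_1+\sigma$. The point $z=0$ lies on the middle circle, and the weight of the inner circle is
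\[
\frac{\ln(1+\sigma/R_1)}{\ln(2+2\sigma/R_1)}\ge\frac{\sigma}{2R_1}.
\]
Hence $|\phi(ij)|\le(2\delta)^{\sigma/(6R)}$. Comparison with Eq.~\eqref{eq:phi} gives $2\delta\ge(c\tau)^{6R/\sigma}$. Since $\ln(1/(c\tau))\le C\Lambda$, we conclude that $\delta\ge e^{-C\Lambda R/\sigma}$.

\begin{thebibliography}{99}
\bibitem{Ulcinas} A. Ul\v{c}inas and \v{S}. Vaitekonis, Rotational scanning atomic force microscopy, Nanotechnology \textbf{28}, 10LT02 (2017).
\bibitem{Francis} B. A. Francis and W. M. Wonham, The internal model principle of control theory, Automatica \textbf{12}, 457 (1976).
\bibitem{Hara} S. Hara, Y. Yamamoto, T. Omata, and M. Nakano, Repetitive control system: a new type servo system for periodic exogenous signals, IEEE Trans. Autom. Control \textbf{33}, 659 (1988).
\bibitem{Mattavelli} P. Mattavelli and F. P. Maraf\~ao, Repetitive-based control for selective harmonic compensation in active power filters, IEEE Trans. Ind. Electron. \textbf{51}, 1018 (2004).
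\bibitem{Hamalainen} T. H\"am\"al\"ainen and S. Pohjolainen, A finite-dimensional robust controller for systems in the CD-algebra, IEEE Trans. Autom. Control \textbf{45}, 421 (2000).
\bibitem{Rebarber} R. Rebarber and G. Weiss, Internal model based tracking and disturbance rejection for stable well-posed systems, Automatica \textbf{39}, 1555 (2003).
\bibitem{NV} V. Novi\v{c}enko and \v{S}. Vaitekonis, Controller for rejection of the first harmonic in a periodic signal with uncertain delay, arXiv:2403.11731.
\bibitem{MM} R. H. Middleton and D. E. Miller, On the achievable delay margin using LTI control for unstable plants, IEEE Trans. Autom. Control \textbf{52}, 1194 (2007).
\bibitem{Qi} T. Qi, J. Zhu, and J. Chen, Fundamental limits on uncertain delays: when is a delay system stabilizable by LTI controllers?, IEEE Trans. Autom. Control \textbf{62}, 1314 (2017).
\bibitem{Ringh} A. Ringh, J. Karlsson, and A. Lindquist, An analytic interpolation approach to stability margins with emphasis on time delay, arXiv:1912.08734.
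\bibitem{Pipeleers} G. Pipeleers, B. Demeulenaere, J. De Schutter, and J. Swevers, Robust high-order repetitive control: optimal performance trade-offs, Automatica \textbf{44}, 2628 (2008).
\bibitem{Glover} K. Glover, J. Lam, and J. R. Partington, Rational approximation of a class of infinite-dimensional systems I: singular values of Hankel operators, Math. Control Signals Syst. \textbf{3}, 325 (1990).
\bibitem{Gonchar} A. A. Gonchar, Zolotarev problems connected with rational functions, Math. USSR Sb. \textbf{7}, 623 (1969).
\bibitem{Beckermann} B. Beckermann and A. Gryson, Extremal rational functions on symmetric discrete sets and superlinear convergence of the ADI method, Constr. Approx. \textbf{32}, 393 (2010).
\bibitem{Morari} M. Morari and E. Zafiriou, \emph{Robust Process Control} (Prentice Hall, 1989).
\bibitem{Blondel} V. Blondel, \emph{Simultaneous Stabilization of Linear Systems} (Springer, 1994).
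\bibitem{Ahlfors} L. V. Ahlfors, \emph{Complex Analysis}, 3rd ed. (McGraw-Hill, 1979).
\end{thebibliography}

\end{document}
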